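# Fixed Kernels Match Learned Kernels under Maximum Likelihood, but Not under Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep kernels were brought to the kernel exponential family on the premise that a kernel chosen in advance cannot adapt to the structure of the data. We show that this premise depends on the fitting criterion. For penalized maximum likelihood it is false. Take countably many classes of densities with uniformly bounded log-ratio to the base density, and any polynomial rates in KL divergence that any estimators achieve on them. At each sample size, one data-independent kernel achieves all of these rates at once, up to constants (and one logarithm at the parametric rate). For score matching the premise is true: on a family of near-Gaussian densities, every fixed kernel needs exponentially many samples in the dimension, while a kernel learned on held-out data needs polynomially many. Our main tool is a convex penalty, built by optimal transport, that performs as well as a search over an arbitrary list of models. The kernels we construct are very large, so the results concern sample size and not computation.

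## 1 Introduction

A basic question in machine learning is when features must be learned. For regression, much of the answer is known. Kernel predictors lie in the span of the training points, and a counting argument shows that they cannot fit even one neuron of unknown direction from few samples (Barron, 1993; Kamath et al., 2020). Kernel ridge regression is also a linear estimator, and linear estimators are suboptimal when smoothness varies across the domain (Donoho et al., 1996; Suzuki, 2019).

The corresponding model for densities is the *kernel exponential family* (Canu & Smola, 2006; Sriperumbudur et al., 2017). Wenliang et al. (2019) found that its fits are poor when different regions need different length scales. They parameterized the kernel by a network, trained it on a held-out score matching loss, and obtained much better fits. Their experiments leave open whether learning is necessary, or whether a better fixed kernel would do as well.

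In this work we answer that question for both standard fitting criteria, and the answers are opposite. Under penalized maximum likelihood, a fixed kernel competes with the best of any list of bounded candidate log-densities, at the cost of the candidate's description length divided by the sample size (Theorem 1). It therefore attains every polynomial rate that any estimator attains on such densities (Theorem 2). Under score matching, learning the kernel reduces the sample size from exponential to polynomial (Theorem 7).

Two ideas give the positive result. First, every finite list of models has a *convex* penalty that is statistically as good as searching the list, however rich its convex hull may be. The penalty is the potential that transports the noise to a prior on the list (Section 3.1). Second, the normalizer sees the model in places where there are no data, and a kernel can use those places to impose such a penalty (Section 3.2). Score matching discards the normalizer, and loses this ability with it.

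## 2 Background

**Kernel exponential families.** We observe independent samples $x_1,\dots,x_N\in\mathbb R^D$ from a density $p_0$. Write $P_N$ for the sample average and $P_0$ for expectation under $p_0$. Given any base probability density $q_0$, let
$$p_f=q_0\,e^{f-A(f)},\qquad A(f)=\log\int e^f q_0 .$$
The kernel exponential family takes $f$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$. We call $k$ *fixed* if it does not depend on the data. Like a bandwidth, it may depend on $N$.

**Penalized likelihood.** The classical estimator (Silverman, 1982; Gu & Qiu, 1993; Canu & Smola, 2006) is
$$\hat f=\operatorname*{arg\,max}_{f\in\mathcal H}\ P_Nf-A(f)-\tfrac\lambda2\|f\|_{\mathcal H}^2. \tag{1}$$
For a bounded kernel the objective is continuous and strongly concave, so $\hat f$ exists and is unique.

**Score matching.** Hyvärinen (2005) avoids $A$ by targeting the Fisher divergence $J(p_f\|p_0)=\frac12P_0|\nabla\log p_f-\nabla\log p_0|^2$. Up to a term free of $f$, its empirical version is
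$$\hat J(f)=P_N\big[\Delta f+\nabla\log q_0\cdot\nabla f+\tfrac12|\nabla f|^2\big]. \tag{2}$$

**Bounded log-ratios.** Fix $B>0$, and put $b=e^{2B}$ and $\|h\|^2=\operatorname{Var}_{q_0}(h)$. If $|f|\le B$, then $1/b\le p_f/q_0\le b$. If also $|g|\le B$, the second derivative of $t\mapsto A(f+t(g-f))$ is a variance of $g-f$, and lies between $\|f-g\|^2/b$ and $b\|f-g\|^2$. Taylor's formula gives
$$\frac{\|f-g\|^2}{2b}\le \mathrm{KL}(p_f\|p_g)\le\frac{b\|f-g\|^2}{2},\qquad \int\sqrt{p_fp_g}\le e^{-\|f-g\|^2/(8b)}. \tag{3}$$

## 3 Fitting Fixed Kernels

Our main result compares (1) with an arbitrary list of candidates.

**Theorem 1.** *Let $g_1,g_2,\dots$ be a finite or countable list of measurable functions with $|g_j|\le B$, and let $\sum_je^{-\ell_j}\le1$. For every $N\ge1$ and $\lambda>0$ there is a fixed, bounded kernel of finite rank with the following property. For every $p_0=p_{f_*}$ with $|f_*|\le B$ and every $u\in[1,N]$, the estimator (1) satisfies*
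$$\sqrt{\mathrm{KL}(p_0\|p_{\hat f})}\le\min_j\left\{\sqrt{\mathrm{KL}(p_0\|p_{g_j})}+130\,e^{3B}\sqrt{\frac{\ell_j+u}{N}}\right\}$$
*with probability at least $1-2e^{-u}$. The kernel is $C^\infty$ if the $g_j$ are.*

(Proof in Appendix C.) The list may contain every deep kernel model of every architecture with rational parameters, clipped to $[-B,B]$, with $\ell_j$ its description length. One kernel then competes with all of them. The comparison extends to arbitrary estimators.

**Theorem 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be classes of measurable functions bounded by $B$. Suppose that for each $i$ there are $a_i\ge1$, $\beta_i\in(0,1]$, and an estimator $\tilde p$ such that, for every $n$ and every $f\in\mathcal F_i$, $n$ samples from $p_f$ give $\mathrm{KL}(p_f\|\tilde p)\le a_in^{-\beta_i}$ with probability at least $3/4$.*

*Then for every $N$ and $\lambda$ there is one fixed $C^\infty$ kernel such that, for all $i$, all $p_0=p_f$ with $f\in\mathcal F_i$, and all $u\in[1,N]$,*
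$$\mathrm{KL}(p_0\|p_{\hat f})\le C\left(a_iN^{-\beta_i}+\frac{\log i+u}{N}\right)$$
*with probability at least $1-2e^{-u}$. When $\beta_i=1$, the first term is multiplied by $\log(2N)$. The constant $C$ depends only on $B$ and $\beta_i$.*

(Proof in Appendix D.) The classes need not be convex or smooth, and $C$ does not depend on $D$.

For example, take $q_0$ uniform on a cube and log-densities in Besov balls $B^s_{p,q}$ with $s>D/p$. One kernel attains the minimax rate $N^{-2s/(2s+D)}$ (Yang & Barron, 1999) for countably many such balls at once. This includes the spatially inhomogeneous range $p<2$, where linear estimators are suboptimal.

### 3.1 Convex Penalties from Optimal Transport

Let $\Sigma$ be the probability simplex on $\{0,\dots,M\}$, with vertices $e_j$, and let $\pi\in\Sigma$ have positive entries. We give each candidate a handicap so that, on pure noise, candidate $j$ wins with probability at least $\pi_j$. This is the dual problem of semi-discrete optimal transport (Aurenhammer et al., 1998).

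**Lemma 3.** *For every integrable random vector $(\zeta_0,\dots,\zeta_M)$ there is $t\in\mathbb R^{M+1}$ with $t_0=0$ such that, for every $j$,*
$$\Pr\big(\zeta_i-\zeta_j\le t_i-t_j\text{ for all }i\big)\ge\pi_j .$$

The reason these handicaps make a good penalty is clearest for Gaussian noise.

**Proposition 4.** *Let $\mu_0,\dots,\mu_M\in\mathbb R^d$ and $\xi\sim\mathcal N(0,I)$. Take $t$ from Lemma 3 for $\zeta_j=\xi\cdot\mu_j$, and define the convex function*
$$R(m)=\min\Big\{t\cdot w:\ w\in\Sigma,\ \sum_jw_j\mu_j=m\Big\},\qquad\min\emptyset=\infty .$$
*For any $\mu\in\mathbb R^d$ and $\sigma>0$, let $y=\mu+\sigma\xi$ and $\hat\mu=\arg\min_m\frac12|y-m|^2+\sigma R(m)$. Then*
$$\mathbb E|\hat\mu-\mu|^2\le\min_j\big\{|\mu_j-\mu|^2+2\sigma^2\log(1/\pi_j)\big\}.$$

(Both proofs are in Appendix A.) The noise vectors on which $j$ wins are subgradients of $R$ at $\mu_j$, so the penalty absorbs them completely. They have probability at least $\pi_j$. By concentration of measure, a typical noise vector is within distance about $\sqrt{2\log(1/\pi_j)}$ of one of them.

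In density estimation the noise is not Gaussian, and its law depends on the unknown $p_0$. We therefore calibrate the handicaps on a reference noise that dominates every possible sampling noise. With independent $y_n\sim q_0$ and independent random signs $\varepsilon_n$, let
$$\zeta(h)=\sum_{n=1}^N\varepsilon_n\bar h(y_n),\qquad\bar h=h-\int hq_0 .$$
For $w\in\Sigma$, write $g_w=\sum_jw_jg_j$.

**Proposition 5.** *Let $|g_0|,\dots,|g_M|\le B$. Take $t$ from Lemma 3 for $\zeta_j=\zeta(g_j)$, and put $c=20\,b\,t$. Fix $p_0=p_{f_*}$ with $|f_*|\le B$, an index $j$, and $u>0$, and let $L=\log(1/\pi_j)+u$. With probability at least $1-e^{-u}$, all $w\in\Sigma$ satisfy*
$$N(P_N-P_0)(g_w-g_j)-(c\cdot w-c_j)\le40\,b\left(\sqrt{2NL}\,\|g_w-g_j\|+20BL\right). \tag{4}$$

(Proof in Appendix A.) The right side has the form of Bernstein's bound for a single function. After subtracting the penalty, it holds over the whole convex hull. As a result, the concave program
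$$\max_{w\in\Sigma}\ P_Ng_w-A(g_w)-c\cdot w/N \tag{5}$$
satisfies an inequality of the form in Theorem 1. This is the case $\eta=0$ of the calculation in Appendix C, and involves no kernels.

### 3.2 Constraints from the Normalizer

It remains to make (1) behave like (5). Wenliang et al. (2019, Appendix A) note that quadratic kernels admit unnormalizable functions. In that case the normalizer imposes a constraint on the natural parameter.

We use this effect deliberately. Place a very large feature on a set of very small mass. The data almost never visit the set, but $A(f)$ rises steeply once a chosen linear functional of the parameter passes a threshold. This enforces any linear inequality that holds at the origin, and gives the following.

**Proposition 6.** *Let $g_0=0$ and $|g_1|,\dots,|g_M|\le B$, and let $c\in\mathbb R^{M+1}$ have $c_0=0$. For all $N$ and all $\lambda,\eta>0$, there are a bounded finite-rank kernel and a set $U$ of $q_0$-mass at most $\eta$ with the following property. Whenever the sample avoids $U$, there is $w\in\Sigma$ such that the estimator (1) satisfies*
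$$\int(g_w-\hat f)_+\,q_0\le\eta, \tag{6}$$
$$P_Ng_w-A(\hat f)-\frac{c\cdot w}{N}\ge\max_j\left\{P_Ng_j-A(g_j)-\frac{c_j}{N}\right\}-\eta. \tag{7}$$
*The kernel is $C^\infty$ if the $g_j$ are.*

(Proof in Appendix B.)

### 3.3 Previous Approaches to Adaptation

Bounds of the form "approximation error plus description length over $N$" go back to Barron & Cover (1991), whose estimator searches the list. Yang & Barron (1999) relate minimax rates to metric entropy. Our passage from Theorem 1 to Theorem 2 uses this standard theory. What is new is that the estimator (1) attains such bounds.

The closest work concerns aggregation. Unpenalized fitting over the convex hull is suboptimal (Lecué & Mendelson, 2009). Exponential weighting gives the bound of Proposition 4 with 4 in place of 2 (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). $Q$-aggregation (Dai et al., 2012) is rate-optimal, as is its analogue for convex combinations of bounded log-densities (Butucea et al., 2017). These last two methods add a *concave* penalty, which cancels part of the curvature of the loss. A squared norm with convex constraints can only produce a convex penalty, so we cannot use them here.

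Bounding the error of a penalized fit by the distance from the noise to a subdifferential is due to Oymak & Hassibi (2016); see also Chandrasekaran & Jordan (2013). They analyze a given penalty. We instead prescribe the probabilities of the subdifferentials and solve for the penalty, a step we have not seen before. In spirit, Theorem 1 resembles the universality theorem of Abbe & Sandon (2020) for gradient descent on specially built networks.

## 4 Results for Score Matching

Call a procedure *$(K,m)$-local* if it has the following form. It is given $K$ kernels and $m$ extra functions, all chosen independently of the data. Its output lies in the span of the extra functions and
$$k(x_n,\cdot),\quad\partial_dk(x_n,\cdot),\quad\partial_d^2k(x_n,\cdot)\qquad(n\le N,\ d\le D)$$
for one of the kernels $k$. The choice of kernel and the coefficients may depend on the data in any way.

With $K=1$, this covers the estimator of Sriperumbudur et al. (2017), by their representer theorem. It also covers the "lite" estimator (Strathmann et al., 2015) with any regularizer, provided the inducing points are data points or are chosen without the data. Optimizing the inducing points freely is a form of feature learning, and is not covered.

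Let $q_0=\mathcal N(0,I)$ and $\phi_v(x)=\sin(v\cdot x)$, and write $p_v$ for $p_{\phi_v}$.

**Theorem 7.** *There are absolute constants $c_1,C_1>0$ and, for each $D$, a set $\mathcal V\subset\{\pm1\}^D$ of size $\lfloor e^{D/16}\rfloor$ such that the following hold.*

*(a) Suppose that for each $p_0=p_v$ with $v\in\mathcal V$, a $(K,m)$-local procedure achieves $\mathrm{KL}(p_0\|p_{\hat f})\le10^{-5}$ or $J(p_{\hat f}\|p_0)\le10^{-5}$ with probability at least $1/2$. Then*
$$K\,(ND+m)^2\ge c_1e^{D/16}.$$

*(b) Minimize (2) on half of the sample for each kernel $\phi_u(x)\phi_u(y)$, $u\in\mathcal V$, and select $u$ by (2) on the other half. If $\epsilon\in(0,1]$ and $N\ge C_1D^3/\epsilon^2$, then for each $v\in\mathcal V$ both divergences are at most $\epsilon$ with probability at least $0.9$.*

(Proof in Appendix E.) So for score matching with polynomially many samples, learning $\Theta(D)$ bits of the kernel is both necessary and sufficient on this family. For penalized likelihood, Theorem 1 gives KL error $O(D/N)$ with a fixed kernel.

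This gap differs from the failure of score matching on separated mixtures, observed by Wenliang et al. (2019) and explained through isoperimetry by Koehler et al. (2023). Every $p_v$ is within a factor $e^2$ of the standard Gaussian.

An accurate normalizer is also essential. If $A$ in (1) is estimated by importance sampling from $m$ draws of $q_0$, the representer theorem makes the estimator $(1,m)$-local, and part (a) applies.

## 5 Discussion

For densities with bounded log-ratios, the statistical need for deep kernels comes from the objective. The closed form that makes score matching convenient also confines its fit to the span of the data, and kernel learning is a way out of that span. Penalized likelihood has no such restriction, and no learned kernel can improve on the polynomial rates of the best fixed one.

Our kernels are not practical. Their rank can be exponential in $N$ or larger, and they depend on $N$. Their fits have narrow bumps of negligible mass, so we make no claim about their Fisher divergence. It remains open whether the bound on the log-ratio can be removed, and how much of Theorem 2 holds for translation-invariant kernels.

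---

# Supplementary material

## A The transport penalty absorbs the noise

*Proof of Lemma 3.* The function
$$F(t)=\mathbb E\max_i(\zeta_i-t_i)+\pi\cdot t$$
is continuous, and is unchanged when a constant is added to every $t_i$. On $\{\min_it_i=0\}$ we have $F(t)\ge-\mathbb E\max_i|\zeta_i|+(\min_i\pi_i)\max_it_i$. So $F$ has a minimizer $t$, which we shift to make $t_0=0$.

By dominated convergence, the right derivative of $s\mapsto F(t-se_j)$ at zero is $\Pr(j\text{ attains the maximum})-\pi_j$. It is nonnegative because $t$ is a minimizer. ∎

*Proof of Proposition 4.* Fix $j$. The set
$$Z=\{z:\ z\cdot(\mu_i-\mu_j)\le t_i-t_j\text{ for all }i\}$$
has Gaussian measure at least $\pi_j$. For $z\in Z$, averaging its defining inequalities gives
$$R(m)\ge t_j+z\cdot(m-\mu_j)\ge R(\mu_j)+z\cdot(m-\mu_j),$$
so $z\in\partial R(\mu_j)$. Also $(y-\hat\mu)/\sigma\in\partial R(\hat\mu)$. Monotonicity of the subdifferential yields
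$$2(\hat\mu-\mu)\cdot(\hat\mu-\mu_j)\le2\sigma(\xi-z)\cdot(\hat\mu-\mu_j)\le\sigma^2|\xi-z|^2+|\hat\mu-\mu_j|^2 .$$
The left side equals $|\hat\mu-\mu|^2+|\hat\mu-\mu_j|^2-|\mu-\mu_j|^2$. Hence
$$|\hat\mu-\mu|^2\le|\mu_j-\mu|^2+\sigma^2\operatorname{dist}(\xi,Z)^2 .$$

Talagrand (1996) proves that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian measure $\gamma$ and every $\nu$. Taking $\nu=\gamma(\cdot\mid Z)$ gives $\mathbb E\operatorname{dist}(\xi,Z)^2\le2\log(1/\pi_j)$. ∎

For Proposition 5 we use Theorems 1.1 and 1.2 of Klein & Rio (2005). Let $S=\sup_h\sum_{n=1}^Nh(\omega_n)$, with independent, identically distributed $\omega_n$. The supremum is over a countable class of centered functions with $|h|\le\kappa$ and $N\operatorname{Var}h\le V$. Then each of $\Pr(S\ge\mathbb ES+x)$ and $\Pr(S\le\mathbb ES-x)$ is at most
$$\exp\left(-\frac{x^2}{2v+3\kappa x}\right),\qquad v=V+2\kappa\,\mathbb ES .$$
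Take $x=\sqrt{2vL}+3\kappa L$, and note that $\sqrt{2vL}\le\sqrt{2VL}+\frac12\mathbb ES+2\kappa L$. Each of the events
$$S\ge\tfrac32\mathbb ES+\sqrt{2VL}+5\kappa L,\qquad S\le\tfrac12\mathbb ES-\sqrt{2VL}-5\kappa L \tag{8}$$
then has probability at most $e^{-L}$. Our processes are continuous in $w$, so countability is no restriction.

*Proof of Proposition 5.* Put
$$h_w=g_w-g_j,\qquad\rho(w)=t\cdot w-t_j,\qquad\xi=N(P_N-P_0),\qquad\Lambda=20BL .$$
Every centered version of $h_w$ is bounded by $\kappa=4B$, so $5\kappa L=\Lambda$. By Lemma 3 and linearity, the event
$$E=\{\zeta(h_w)\le\rho(w)\text{ for all }w\in\Sigma\}$$
has probability at least $\pi_j>e^{-L}$. It therefore cannot be contained in an event of probability at most $e^{-L}$.

*Step 1: a lower bound on the penalty.* Apply the lower tail in (8) to the single variable $\zeta(h_w)$. Some outcome in $E$ avoids that tail, so
$$\rho(w)\ge-\delta(w),\qquad\text{where }\ \delta(w)=\sqrt{2NL}\,\|h_w\|+\Lambda. \tag{9}$$

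*Step 2: the reference noise near $j$.* Let
$$W=\big\{w\in\Sigma:\ \sqrt{2NL}\,\|h_w\|\le\Lambda,\ \rho(w)\le\Lambda\big\},\qquad S=\sup_{w\in W}\zeta(h_w).$$
The set $W$ contains $e_j$, and we may take $\sqrt{2VL}=\Lambda$ in (8). On $E$ we have $S\le\Lambda$. The lower tail thus gives $\Lambda\ge\frac12\mathbb ES-2\Lambda$, that is, $\mathbb ES\le6\Lambda$.

*Step 3: the sampling noise near $j$.* Let $S_0=\sup_W\xi(h_w)$. Since $\xi$ vanishes on constants, symmetrization gives
$$\mathbb ES_0\le2\,\mathbb E\sup_W\sum_n\varepsilon_n\bar h_w(x_n).$$
Given $y_n$, let $\alpha_n\in\{0,1\}$ equal 1 with probability $p_0(y_n)/(b\,q_0(y_n))$. Then $\Pr(\alpha_n=1)=1/b$, and $y_n\sim p_0$ conditionally on $\alpha_n=1$. With independent Bernoulli$(1/b)$ variables $\alpha_n'$, we get
$$\frac1b\,\mathbb E\sup_W\sum_n\varepsilon_n\bar h_w(x_n)\le\mathbb E\sup_W\sum_n\alpha'_n\varepsilon_n\bar h_w(x_n)=\mathbb E\sup_W\sum_n\alpha_n\varepsilon_n\bar h_w(y_n)\le\mathbb ES .$$
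The first inequality is Jensen's over the $\alpha_n'$. The last is Jensen's over those signs with $\alpha_n=0$. Hence $\mathbb ES_0\le12b\Lambda$.

Since $\operatorname{Var}_{p_0}h\le b\|h\|^2$, the upper tail in (8) shows that, with probability at least $1-e^{-L}\ge1-e^{-u}$,
$$S_0\le18b\Lambda+\sqrt b\,\Lambda+\Lambda\le20b\Lambda. \tag{10}$$

*Step 4: all of the simplex.* Assume (10). For $w\in\Sigma$, let
$$r=\max\big\{\Lambda,\ \sqrt{2NL}\,\|h_w\|,\ \rho(w)\big\}.$$
Both $h_w$ and $\rho(w)$ are affine in $w$ and vanish at $e_j$. So $e_j+(\Lambda/r)(w-e_j)\in W$, which gives $\xi(h_w)\le20br$. By (9), $r\le\rho(w)+2\delta(w)$. Therefore
$$\xi(h_w)-20b\,\rho(w)\le40b\,\delta(w),$$
which is (4). ∎

## B Normalizers can enforce constraints

We first treat a general polytope. A *slab* is a set on which the first coordinate lies in an interval. That coordinate has a continuous distribution function under $q_0$, so we can choose slabs of any prescribed mass.

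**Lemma 8.** *Let $\psi:\mathbb R^D\to\mathbb R^d$ be bounded and measurable, and let $\mathcal C\subset\mathbb R^d$ be a compact polytope containing $0$. Put*
$$G(\theta)=P_N(\theta\cdot\psi)-A(\theta\cdot\psi)-\tfrac12|\theta|^2 .$$
*For all $\lambda,\eta>0$, there are a bounded finite-rank kernel and a set $U$ of $q_0$-mass at most $\eta$ such that, whenever the sample avoids $U$, some $\theta\in\mathcal C$ satisfies*
$$\int|\hat f-\theta\cdot\psi|\,q_0\le\eta,\qquad P_N(\theta\cdot\psi)-A(\hat f)-\tfrac12|\theta|^2\ge\max_{\mathcal C}G-\eta .$$
*The kernel is $C^\infty$ if $\psi$ is.*

*Proof.* Write $\mathcal C=\{\theta:a_i\cdot\theta\le\gamma_i\text{ for all }i\}$, with finitely many constraints. All $\gamma_i\ge0$, since $0\in\mathcal C$.

For large $S$, put $\nu=e^{-S}/S$. Choose disjoint open slabs $U_i$ of mass $\nu$, and let $U$ be their union. Choose smooth functions $\chi_i$ with values in $[0,1]$ that vanish outside $U_i$ and equal 1 on a set of mass at least $\nu/2$. Define
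$$\Phi=\psi+\sum_i\frac{S\chi_i\,a_i}{\gamma_i+S^{-1/2}},\qquad k(x,y)=\lambda\,\Phi(x)\cdot\Phi(y).$$
Then $\lambda\|f\|_{\mathcal H}^2=\min\{|\theta|^2:f=\theta\cdot\Phi\}$. So $\hat f=\hat\theta\cdot\Phi$, where, for a sample avoiding $U$, $\hat\theta$ maximizes
$$\tilde G(\theta)=P_N(\theta\cdot\psi)-A(\theta\cdot\Phi)-\tfrac12|\theta|^2$$
over $\mathbb R^d$. Below, $O(1)$ and $o(1)$ refer to $S\to\infty$ and are uniform over such samples.

Let $\kappa=\sup|\psi|$. Integrating only over the complement of $U$ gives $A(\hat f)\ge-\kappa|\hat\theta|-1$ for large $S$. Since $\tilde G(\hat\theta)\ge\tilde G(0)=0$, we get $\frac12|\hat\theta|^2\le2\kappa|\hat\theta|+1$ and $A(\hat f)\le\kappa|\hat\theta|$. Thus $|\hat\theta|$ and $A(\hat f)$ are $O(1)$.

Integrating only over $\{\chi_i=1\}$ gives
$$A(\hat f)\ge\frac{S\,a_i\cdot\hat\theta}{\gamma_i+S^{-1/2}}-S-\log(2S)-O(1).$$
Hence $a_i\cdot\hat\theta\le\gamma_i+o(1)$ for every $i$. By compactness, the nearest point $\theta\in\mathcal C$ has $|\hat\theta-\theta|=o(1)$. Therefore
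$$\int|\hat f-\theta\cdot\psi|\,q_0\le\kappa|\hat\theta-\theta|+O(\nu S^{3/2})=o(1).$$

Finally, every $\theta'\in\mathcal C$ has $\theta'\cdot\Phi\le\theta'\cdot\psi+S\mathbf 1_U$. Since $\nu e^S=1/S$, we have $A(\theta'\cdot\Phi)\le A(\theta'\cdot\psi)+o(1)$ uniformly on $\mathcal C$. So
$$P_N(\theta\cdot\psi)-A(\hat f)-\tfrac12|\theta|^2=\tilde G(\hat\theta)+o(1)\ge\max_{\mathcal C}G-o(1).$$
Taking $S$ large enough proves the lemma. ∎

One obstacle remains: a squared norm is flat at the origin, while (5) has a linear penalty. We let the fit raise its training likelihood with thin spikes at the data, as in the spiky kernels of Haas et al. (2023). The spikes pull one coordinate of $\theta$ far from zero, where its square is nearly linear.

*Proof of Proposition 6.* Put $r(w)=c\cdot w/N$ and $\bar r=\max_j|c_j|/N$. We will choose $T\ge2\bar r$, an integer $I$, and $\iota>0$, in that order.

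Using the quantiles of the first coordinate, take a smooth partition of unity $\omega_1,\dots,\omega_I$. We arrange that each $\omega_i$ vanishes outside a slab of mass $2/(I+1)$, and that at most two are nonzero at any point. Let $\mathcal C$ be the set of vectors
$$\theta=\Big(\iota w_1,\dots,\iota w_M,\ \iota z_1,\dots,\iota z_I,\ \frac{s+2r(w)}{\sqrt{2T}}\Big),\qquad w\in\Sigma,\quad0\le z_i\le s\le T .$$
This is a compact polytope. It contains $0$, by taking $w=e_0$ and $s=0$. Let $\psi=\iota^{-1}(g_1,\dots,g_M,\omega_1,\dots,\omega_I,0)$. Then
$$g_w\le\theta\cdot\psi=g_w+\sum_iz_i\omega_i\le g_w+s. \tag{11}$$

The function $s\mapsto s-(s+2r)^2/(4T)$ is nondecreasing on $[0,T]$ when $|r|\le T/2$. Its value at $T$ is $3T/4-r-r^2/T$. So every $\theta\in\mathcal C$ satisfies
$$P_N(\theta\cdot\psi)-\tfrac12|\theta|^2\le P_Ng_w-r(w)+\tfrac34T. \tag{12}$$

For a matching lower bound, take $w=e_j$ and $s=T$. Set $z_i=T$ if $\omega_i$ is nonzero at some sample point, and $z_i=0$ otherwise. Then $\theta\cdot\psi=g_j+T$ at every sample point, and $\theta\cdot\psi=g_j$ outside a set of mass at most $4N/I$. Thus
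$$\max_{\mathcal C}G\ge P_Ng_j-A(g_j)-\frac{c_j}{N}+\frac34T-\left[\frac{\bar r^2}{T}+\frac{4Nbe^T}{I}+\frac{\iota^2(1+IT^2)}{2}\right]. \tag{13}$$

Choose $T$, then $I$, then $\iota$ so that the bracket is at most $\eta/2$. Apply Lemma 8 with tolerance $\eta/2$. Its first conclusion and (11) give (6). Its second conclusion, (12) and (13) give (7). ∎

## C The oracle inequality

*Proof of Theorem 1.* Keep the finitely many candidates with $\ell_j\le N$, and give them weights $\pi_j=e^{-\ell_j}/2$. Add $g_0=0$ with the remaining weight $\pi_0\ge1/2$. Take $c$ from Proposition 5, and take the kernel from Proposition 6 with $\eta=e^{-N}/(2bN)$. None of these choices involves the data, $p_0$ or $u$.

Fix a retained index $j$, possibly $0$, and let $L=\log(1/\pi_j)+u\ge1$. The sample meets $U$ with probability at most $Nb\eta\le e^{-u}$. So (4), (6) and (7) all hold with probability at least $1-2e^{-u}$. Let $w$ be the point in (6) and (7).

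Write
$$\mathcal K(f)=\mathrm{KL}(p_0\|p_f)=\mathrm{KL}(p_0\|q_0)-P_0f+A(f),$$
and define
$$X=\mathrm{KL}(p_0\|q_0)-P_0g_w+A(\hat f)+b\eta .$$
By (6), $P_0\hat f\ge P_0g_w-b\eta$, so $\mathcal K(\hat f)\le X$. By Jensen's inequality and (6),
$$A(\hat f)-A(g_w)\ge\int(\hat f-g_w)\,p_{g_w}\ge-b\eta,$$
so also $\mathcal K(g_w)\le X$. The triangle inequality through $f_*$ and (3) now give
$$\|g_w-g_j\|\le\sqrt{2b}\,\Big(\sqrt X+\sqrt{\mathcal K(g_j)}\Big).$$

Using (7) and then (4),
$$\begin{aligned}X-\mathcal K(g_j)&\le(P_N-P_0)(g_w-g_j)-\frac{c\cdot w-c_j}{N}+(b+1)\eta\\&\le a\Big(\sqrt X+\sqrt{\mathcal K(g_j)}\Big)+a',\end{aligned}$$
where $a=80e^{3B}\sqrt{L/N}$ and $a'=(800Bb+1)L/N\le75e^{6B}L/N$. Completing the square gives
$$\big(\sqrt X-a/2\big)^2\le\big(\sqrt{\mathcal K(g_j)}+a/2\big)^2+a',$$
and hence
$$\sqrt{\mathcal K(\hat f)}\le\sqrt{\mathcal K(g_j)}+89e^{3B}\sqrt{L/N}. \tag{14}$$

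Let $j^*$ attain the minimum in the theorem; this index is not random. If $\ell_{j^*}\le N$, use (14) with $j=j^*$, where $L\le2(\ell_{j^*}+u)$ and $89\sqrt2<130$. Otherwise use (14) with $j=0$. In that case $L\le\ell_{j^*}+u$, and $\sqrt{\mathcal K(0)}\le\sqrt{2B}\le e^{3B}\sqrt{\ell_{j^*}/N}$. ∎

## D Every polynomial rate is attained

*Proof of Theorem 2.* Fix a class and drop the index $i$. We first show that the assumed rate bounds its covering numbers in $\|\cdot\|$. Constants $C$ depend only on $B$ and $\beta$.

Let $0<\epsilon<2B$. Consider $Q$ members of $\mathcal F$ that lie in a ball of radius $2\epsilon$ and have pairwise distances greater than $\epsilon$. By (3), their densities satisfy
$$\int\big(\sqrt{p_f}-\sqrt{p_g}\big)^2>2\big(1-e^{-\epsilon^2/(8b)}\big)\ge\frac{\epsilon^2}{8b}.$$
Take $n=\lceil(32ba/\epsilon^2)^{1/\beta}\rceil$, noting that $32ba/\epsilon^2\ge1$. Squared Hellinger distance is at most the KL divergence. So from $n$ samples, the density closest to $\tilde p$ in Hellinger distance is the true one with probability at least $3/4$.

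By (3), the pairwise KL divergences are at most $8b\epsilon^2$. Fano's inequality gives $\frac34\log Q\le\log2+8bn\epsilon^2$. Since $n\epsilon^2\ge1$,
$$\log Q\le Ca^{1/\beta}\epsilon^{2-2/\beta}.$$

A maximal separated set is a cover. So this bounds the increase in the log covering number when the radius falls from $2\epsilon$ to $\epsilon$. One ball of radius $2B$ covers $\mathcal F$. With $\epsilon_N^2=aN^{-\beta}$, we obtain an $\epsilon_N$-cover with centers in $\mathcal F$ and log-cardinality
$$H\le CaN^{1-\beta}\sum_{l\ge0:\ 2^l\epsilon_N<2B}4^{-l(1/\beta-1)} .$$
The sum is at most $C$ if $\beta<1$, and at most $C\log(2N)$ if $\beta=1$.

By mollification, replace each center by a $C^\infty$ function bounded by $B$ and within $\epsilon_N$ of it. Do this for every class, and give each center of class $i$ the length $\ell=H_i+\log(i(i+1))$. These lengths satisfy $\sum e^{-\ell}\le1$. By (3), each $f\in\mathcal F_i$ has a candidate within KL divergence $2ba_iN^{-\beta_i}$. Theorem 1 completes the proof. ∎

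## E Bounds for score matching

Two uniform vectors in $\{\pm1\}^D$ have $|u\cdot v|>D/2$ with probability at most $2e^{-D/8}$. A union bound gives a set $\mathcal V$ of size $\lfloor e^{D/16}\rfloor$ with $|u\pm v|^2\ge D$ for distinct members. In this appendix, $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products are taken under $q_0$. We have
$$\langle\phi_u,\phi_v\rangle=\tfrac12\big(e^{-|u-v|^2/2}-e^{-|u+v|^2/2}\big).$$
So $0.43\le\|\phi_v\|_2^2\le\frac12$, and the off-diagonal entries are at most $\frac12e^{-D/2}$ in absolute value. The Gram matrix therefore has operator norm at most 1. Also $0\le A(\phi_v)\le1$, so $e^{-2}\le p_v/q_0\le e$.

*Proof of Theorem 7(a).* Say that a linear space of functions *captures* $v$ if it contains some $g$ with $\|g-\phi_v\|_1\le0.1$.

First, a successful output $\hat f$ spans, together with the constants, a space that captures $v$. For the KL divergence, use $p\,(\log(q/p))_+\le(q-p)_+$ and Pinsker's inequality to get
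$$\int p\,\Big|\log\frac pq\Big|\le\mathrm{KL}(p\|q)+\sqrt{2\,\mathrm{KL}(p\|q)} .$$
Thus
$$\|\hat f-A(\hat f)+A(\phi_v)-\phi_v\|_1\le e^2\big(10^{-5}+\sqrt{2\cdot10^{-5}}\big)<0.1 .$$
For the Fisher divergence, the Gaussian Poincaré inequality gives $\operatorname{Var}_{q_0}(\hat f-\phi_v)\le2e^2\cdot10^{-5}<0.01$.

The span available to the procedure depends on $v$ through the sample. We remove this dependence by a coupling. Draw one sequence $y_1,y_2,\ldots$ independently from $q_0$. For every $v$, generate the sample by rejection from this same sequence, accepting $y_n$ with probability $p_v(y_n)/(e\,q_0(y_n))$. This uses $eN$ proposals on average, and so uses more than $30N$ with probability below $0.1$.

Outside that event, the output lies in one of $K$ spaces that do not depend on $v$. Each is spanned by the constants, the extra functions, and the kernel functions and derivatives at $y_1,\dots,y_{30N}$. Its dimension is at most $d=30N(2D+1)+m+1$. Summing the success probabilities over $v$ and applying Lemma 9 below,
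$$\tfrac12|\mathcal V|\le0.1\,|\mathcal V|+400Kd^2 .$$
This gives the claim. ∎

**Lemma 9.** *A space of dimension at most $d$ captures at most $400d^2$ members of $\mathcal V$.*

*Proof.* Pass to the subspace of integrable functions. By Auerbach's lemma it has a basis $h_1,h_2,\dots$ with $\|h_i\|_1=1$ in which every coefficient of any $g$ is at most $\|g\|_1$ in absolute value. Let $\Omega=\{\sum_i|h_i|\le20d\}$. By Markov's inequality its complement has mass at most $0.05$.

Suppose $\|g-\phi_v\|_1\le0.1$. Then
$$\langle g\mathbf 1_\Omega,\phi_v\rangle\ge0.43-0.05-0.1>\tfrac14,\qquad\|g\mathbf 1_\Omega\|_2^2\le20d\,\|g\|_1^2\le25d .$$
Let $\Pi$ be the orthogonal projection onto the space of all functions $g\mathbf 1_\Omega$. Every captured $v$ has $\|\Pi\phi_v\|_2^2\ge1/(400d)$. The bound on the Gram matrix gives $\sum_v\|\Pi\phi_v\|_2^2\le d$. ∎

*Proof of Theorem 7(b).* Here $C$ denotes absolute constants. On either half of the sample, (2) takes the form $\hat J(\alpha\phi_u)=D\big(\frac12\alpha^2\hat G_u+\alpha\hat H_u\big)$. The numbers $\hat G_u$ and $\hat H_u$ are the averages over that half of
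$$\cos^2(u\cdot x)\qquad\text{and}\qquad-\sin(u\cdot x)-\frac{u\cdot x}{D}\cos(u\cdot x).$$
By integration by parts, the expectation of $\hat J(\alpha\phi_u)$ is $J(p_{\alpha\phi_u}\|p_v)$ plus a term free of $\alpha$ and $u$.

Since $p_v\le e\,q_0$, both summands are sub-Gaussian under $p_v$ with absolute constants. A union bound over $\mathcal V$ shows that, with probability at least $0.9$, all these averages on both halves are within $\delta=C\sqrt{D/N}$ of their means. The means satisfy $\mathbb E\hat G_u\ge e^{-2}/2$ and $|\mathbb E\hat H_u|\le C$. So for $C_1$ large enough, every fitted coefficient $-\hat H_u/\hat G_u$ is bounded by an absolute constant.

For such coefficients, and for $\alpha=1$, both empirical losses are within $CD\delta$ of their expectation. The pair $(u,\alpha)=(v,1)$ has Fisher divergence zero. Hence the model fitted for $u=v$ has Fisher divergence at most $CD\delta$, and so does the selected model.

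By (3) and the Gaussian Poincaré inequality, the selected model also has KL divergence at most $CD\delta$. This is at most $\epsilon$ when $N\ge C_1D^3/\epsilon^2$. ∎
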